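# How Fast Is the Road Less Scheduled with Polyak Steps? Sharp Exponents under Smoothness and Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Oikonomou et al. (2025) derived a Polyak step size for Schedule-Free SGD, proved an $O(1/\sqrt t)$ last-iterate rate, and left open how much smoothness and strong convexity improve it. We answer this question under interpolation, with matching upper and lower bounds. For momentum $\beta\in(0,1)$ and condition number $\kappa$, the worst-case error decays as $t^{-p}$, where
$$p=1+\Theta_\beta\big(\kappa^{-\beta/(1+\beta)}\big).$$
The lower bound holds at every iteration on a single deterministic function of $O(\log^2\kappa)$ variables. The upper bound uses a power-law mixture of Moreau envelopes as a Lyapunov function. For deterministic objectives that are locally quadratic at the minimizer, the worst-case exponent is exactly $2/(1+\beta)$. In comparison, a constant step size attains the exponent $2/(1-\beta)$ on every deterministic smooth strongly convex problem. The gap is caused by the momentum correction in the Polyak numerator.

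## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_\zeta[f_\zeta(x)]$$
with convex differentiable losses $f_\zeta$, a minimizer $x_\star$, and optimal value $f^\star$. We write $\mathcal F_{\mu,L}$ for the $L$-smooth, $\mu$-strongly convex functions and set $\kappa=L/\mu$. The problem is *deterministic* if $f_\zeta=f$. It is *interpolated* if $x_\star$ minimizes every $f_\zeta$.

Schedule-Free SGD (Defazio et al., 2024) starts from $z_1=x_1$, draws independent samples $\zeta_t$, and iterates
$$y_t=(1-\beta)z_t+\beta x_t,\qquad z_{t+1}=z_t-\gamma_t\nabla f_{\zeta_t}(y_t),\qquad x_{t+1}=\frac{t\,x_t+z_{t+1}}{t+1}.\tag{SF}$$
Throughout, $\beta\in(0,1)$ is fixed and $D=\|x_1-x_\star\|$. To avoid tuning $\gamma_t$, Oikonomou et al. (2025) proposed
$$\gamma_t=\frac{\big[f_{\zeta_t}(y_t)-f_{\zeta_t}(x_\star)+\beta\langle\nabla f_{\zeta_t}(y_t),z_t-x_t\rangle\big]_+}{\|\nabla f_{\zeta_t}(y_t)\|^2},\tag{SF-SPS$_+$}$$
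with no step taken when the gradient vanishes. Our $(x_t,y_t,z_t)$ is their $(x_{t-1},y_{t-1},z_{t-2})$, with the averaging weights used in their theorems.

The inner product in the numerator is the *momentum correction*. It distinguishes this rule from the classical Polyak step, and it has since been adopted for language model training in ScheduleFree+ (Defazio, 2026). Oikonomou et al. prove an $O(1/\sqrt t)$ rate for convex Lipschitz losses and name faster rates for smooth or strongly convex objectives as an open direction.

Without momentum, Polyak steps adapt to strong convexity. On a deterministic problem in $\mathcal F_{\mu,L}$, the sequence $z_t$ converges linearly (Hazan and Kakade, 2019), so its average has error $O(t^{-2})$ for every $\kappa$. We show that any positive momentum changes this behavior. Table 1 summarizes the results, and Appendix A discusses further related work.

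**Table 1.** Rates for $f(x_t)-f^\star$. Rows 2 and 3 assume interpolation, and rows 4–6 are deterministic.

| Step size | Objective | Rate | Reference |
|---|---|---|---|
| SF-SPS$_+$ | convex, Lipschitz | $O(t^{-1/2})$ | Oikonomou et al. (2025) |
| SF-SPS$_+$ | convex, smooth | $O(t^{-1})$, sharp exponent | Theorems 3.1, 3.2 |
| SF-SPS$_+$ | $\mathcal F_{\mu,L}$ | $t^{-1-\Theta(\kappa^{-\beta/(1+\beta)})}$ | Theorems 3.1, 3.2 |
| SF-SPS$_+$ | $\mathcal F_{\mu,L}$, locally quadratic | $O(t^{-2/(1+\beta)})$, sharp | Theorem 3.3 |
| Constant | $\mathcal F_{\mu,L}$ | $O(t^{-2/(1-\beta)})$ | Proposition 4.1 |
| Safeguarded Polyak | $x^2/2$ | $\Omega(t^{-1})$ | Proposition 4.2 |

### 1.1 Main Contributions

**A lower bound for every momentum.** We construct a function in $\mathcal F_{\mu,L}$ on which the convergence exponent is at most $1+C_\beta\kappa^{-\beta/(1+\beta)}$. The method receives exact gradients and the exact optimal value. In particular, no exponent above one holds for all smooth strongly convex problems, even if the prefactor may depend on the problem.

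**A matching guarantee.** We prove that the exponent is at least $1+\frac{\beta(1-\beta)}6\kappa^{-\beta/(1+\beta)}$. The guarantee is non-asymptotic and covers stochastic problems under interpolation.

**The cost of the momentum correction.** On locally quadratic problems we identify the exponent $2/(1+\beta)$, which decreases with momentum. Removing the correction gives $2/(1-\beta)$, which increases with momentum. At $\beta=0.9$ these exponents are about $1.05$ and $20$.

## 2 The Geometry of the Schedule-Free Polyak Step

### 2.1 Background: The Step as a Projection

Consider a deterministic problem, and let
$$T_t(v)=f(y_t)-f^\star+\langle\nabla f(y_t),v-y_t\rangle$$
be the tangent plane of $f-f^\star$ at $y_t$. Since $z_t-y_t=\beta(z_t-x_t)$, the numerator of SF-SPS$_+$ is $[T_t(z_t)]_+$. Hence
$$z_{t+1}\text{ is the projection of }z_t\text{ onto }\{v:T_t(v)\le0\}.\tag{1}$$
In particular, multiplying $f$ by a positive constant does not change the iterates. The plane is taken at $y_t$, which lags behind $z_t$. The base sequence can therefore stall far from $x_\star$ while it waits for the average.

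### 2.2 A First Example: The Parabola

Let $f(x)=\mu x^2/2$ and $x_1>0$. By (1), $z_{t+1}=\min\{z_t,y_t/2\}$, so all three sequences are positive and nonincreasing. If $z_t\ge y_t/2$, then $z_{t+1}=y_t/2\ge y_{t+1}/2$. By induction, $z_t\ge y_t/2$ for all $t$, which is equivalent to $z_t-x_t\ge-x_t/(1+\beta)$. Since $z_t-x_t=(t-1)(x_t-x_{t-1})$, we obtain
$$x_t\ge x_1\prod_{k=1}^{t-1}\Big(1+\frac1{(1+\beta)k}\Big)^{-1}\ge x_1(et)^{-1/(1+\beta)}.\tag{2}$$
Even at $\kappa=1$, the exponent is therefore at most $2/(1+\beta)$.

## 3 Convergence Analysis

We first give the guarantee, then the matching lower bound, and finally the locally quadratic case. All proofs are in Appendix B.

### 3.1 Upper Bound

**Theorem 3.1.** *Let every $f_\zeta$ be convex, $L$-smooth, and minimized at $x_\star$. For all $t\ge1$, the iterates of (SF) with SF-SPS$_+$ satisfy*
$$\mathbb E[f(x_t)-f^\star]\le LD^2/t.$$
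*If $f$ is also $\mu$-strongly convex, then*
$$\mathbb E[f(x_t)-f^\star]\le\frac{17LD^2}{\beta\,t^{1+\eta}},\qquad \eta=\frac{\beta(1-\beta)}6\,\kappa^{-\beta/(1+\beta)}.$$

The first bound is a short extension of the telescoping argument of Oikonomou et al. The second needs a different Lyapunov function. We average the Moreau envelopes of a slightly smoothed $f$ over their parameter $\tau$, with density proportional to $\tau^{-1-\beta}$. An integration by parts then leaves two boundary terms, and strong convexity controls their difference.

### 3.2 Matching Lower Bound

**Theorem 3.2.** *For every $\beta\in(0,1)$ there are constants $c_\beta,C_\beta>0$ with the following property. For all $0<\mu\le L$ there are a dimension $d\le C_\beta(1+\log\kappa)^2$, a function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^d$, and a point $x_1\ne x_\star$ such that deterministic (SF) with SF-SPS$_+$ satisfies*
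$$f(x_t)-f^\star\ge c_\beta\,\mu D^2\;t^{-1-C_\beta\kappa^{-\beta/(1+\beta)}}\qquad\text{for all }t\ge1.$$

Let $p(\beta,\kappa)$ be the supremum of all $p$ such that $f(x_t)-f^\star=O(t^{-p})$ for every $f\in\mathcal F_{\mu,L}$, in every dimension and from every starting point. Theorems 3.1 and 3.2 give
$$\boxed{\;\frac{\beta(1-\beta)}6\,\kappa^{-\beta/(1+\beta)}\;\le\;p(\beta,\kappa)-1\;\le\;C_\beta\,\kappa^{-\beta/(1+\beta)}.\;}$$

The power of $\kappa$ has the following informal explanation. To sustain an error of $t^{-1-\alpha}$, the current tangent plane must stay within relative distance about $\alpha$ of $f$ along the recent trajectory. Looking back from time $t$ to time $t/R$, the averaging in (SF) lets this distance grow by a factor $R^{\beta/(1-\beta)}$. The plane must therefore follow $f$ until $R\approx\alpha^{-(1-\beta)/\beta}$, which inflates its squared slope by $R$. A relative gap of $\alpha$ then permits $\mu\approx\alpha$ and requires $L\approx R/\alpha$. This gives $\kappa\approx\alpha^{-(1+\beta)/\beta}$.

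### 3.3 Locally Quadratic Objectives

**Theorem 3.3.** *Let $f\in\mathcal F_{\mu,L}$ satisfy $\nabla f(x)=H(x-x_\star)+O(\|x-x_\star\|^2)$ for a symmetric matrix $H$. Then deterministic (SF) with SF-SPS$_+$ satisfies*
$$f(x_t)-f^\star=O\big(t^{-2/(1+\beta)}\big).$$
*If $d=1$ and $x_1\ne x_\star$, then $f(x_t)-f^\star=\Theta(t^{-2/(1+\beta)})$. The constants may depend on $f$, $x_1$ and $\beta$.*

The assumption holds whenever the Hessian is Lipschitz near $x_\star$. This additional regularity removes $\kappa$ from the exponent, and the parabola becomes a worst case.

## 4 Other Step Size Rules

### 4.1 Removing the Momentum Correction

The slow rates above are not forced by Schedule-Free averaging.

**Proposition 4.1.** *Run deterministic (SF) on $f\in\mathcal F_{\mu,L}$, either with a constant step $0<\gamma<2/((1-\beta)L)$ or with $\gamma_t=(f(y_t)-f^\star)/\|\nabla f(y_t)\|^2$. Then $f(x_t)-f^\star=O(t^{-2/(1-\beta)})$.*

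The second rule differs from SF-SPS$_+$ only by the momentum correction. We do not claim that it retains the stochastic Lipschitz guarantee of SF-SPS$_+$.

### 4.2 Adding a Safeguard

The safeguarded rule of Oikonomou et al. replaces $f_{\zeta_t}(x_\star)$ by a lower bound, and replaces the denominator by $\max\{\|\nabla f_{\zeta_t}(y_t)\|^2,M\}$. With fixed $M$, it cannot improve on $1/t$ even for the parabola.

**Proposition 4.2.** *On $f(x)=x^2/2$, with $x_1>0$, the exact lower bound $0$, and any $M>0$, the safeguarded rule gives $f(x_t)\ge(2x_1^{-2}+16t/M)^{-1}$.*

## 5 Conclusion

Under interpolation, smoothness improves the exponent of the Schedule-Free Polyak method from $1/2$ to $1$. Strong convexity adds only $\Theta_\beta(\kappa^{-\beta/(1+\beta)})$ in the worst case. Our results concern fixed momentum and uniform averaging, and the constant $C_\beta$ is not optimized. The sharp exponent in a dimension independent of $\kappa$ remains open, as do sharp rates without interpolation and rates for the step-dependent averaging weights used in practice.

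# Supplementary Material

Appendix A places the results in the literature. Appendix B contains the auxiliary lemmas and the proofs.

## A Related Work

**Polyak steps.** Hazan and Kakade (2019) show that the classical step adapts to smoothness and strong convexity, and He et al. (2025) prove that these rates are tight. Their results concern the base sequence at $\beta=0$. Barré et al. (2020) obtain linear rates for a different momentum method, in which Polyak-type quantities estimate $\mu$.

The method closest to SF-SPS$_+$ is IAM (Gower et al., 2025), which corresponds to $\beta=1$. For it, Gower et al. prove an $O(\log t/t)$ rate under smoothness and interpolation, and give no strongly convex rate. We know of no earlier lower bound or strongly convex guarantee for SF-SPS$_+$ with $0<\beta<1$.

**Schedule-Free methods.** Chae and Kim (2026) analyze prescribed step sizes on smooth nonconvex objectives. The representation of $x_t$ as a weighted average of the $y_k$ appears in Morwani et al. (2025) and Song et al. (2025). Proposition 4.1 is a simple consequence of it, included for comparison.

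**Techniques.** A single Moreau envelope serves as a Lyapunov function in Davis and Drusvyatskiy (2019) and Chen et al. (2020). Our upper bound uses a continuum of them. Our lower bound prescribes a trajectory and realizes it through the interpolation theorem of Taylor et al. (2017), a strategy that Goujaud et al. (2025) use for heavy-ball cycles. Forcing progress to occur one coordinate at a time goes back to Nemirovski and Yudin (1983).

## B Proofs

We normalize $x_\star=0$ and $f_\zeta(0)=0$, and write
$$\varepsilon=1-\beta,\qquad\lambda=\beta/\varepsilon,\qquad v_t=z_t-x_t,\qquad h_t=f(y_t)+\beta\langle\nabla f(y_t),v_t\rangle.$$
Then $y_t=x_t+\varepsilon v_t$ and $v_t=(t-1)(x_t-x_{t-1})$, where terms with a factor $t-1$ are zero at $t=1$. Moreover,
$$\varepsilon h_t=f(y_t)-\beta\big(f(y_t)+\langle\nabla f(y_t),x_t-y_t\rangle\big).\tag{3}$$
All other notation is local to its subsection.

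### B.1 Auxiliary Lemmas

**Lemma B.1.** *Under the assumptions of Theorem 3.1, $\|z_t\|$ is nonincreasing and*
$$t\,\mathbb Ef(x_t)\le\sum_{k\ge1}\mathbb E[h_k]_+\le LD^2.$$
*If $f$ is $\mu$-strongly convex, then also*
$$\sum_{k\ge1}k\,\mathbb E[h_k]_+\le L\sum_{k\ge1}\mathbb E\|z_k\|^2\le\frac{4\kappa}\varepsilon LD^2.$$

*Proof.* Let $g=\nabla f_{\zeta_t}(y_t)$ and $\hat h=f_{\zeta_t}(y_t)+\langle g,z_t-y_t\rangle$. Convexity, smoothness and interpolation give $\langle g,y_t\rangle\ge f_{\zeta_t}(y_t)+\|g\|^2/(2L)$. Hence $\langle g,z_t\rangle\ge\hat h+\|g\|^2/(2L)$. In particular, $\hat h>0$ implies $g\ne0$. Expanding the square gives
$$\|z_{t+1}\|^2\le\|z_t\|^2-[\hat h]_+/L.$$
The conditional mean of $\hat h$ is $h_t$, so Jensen's inequality yields
$$\sum_{k\ge t}\mathbb E[h_k]_+\le L\,\mathbb E\|z_t\|^2.\tag{4}$$

By (3), $\varepsilon h_t\ge f(y_t)-\beta f(x_t)$. Using $\mu$-strong convexity, with $\mu=0$ allowed, we get
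$$h_t\ge f(x_t)+\langle\nabla f(x_t),v_t\rangle+\tfrac{\mu\varepsilon}2\|v_t\|^2\ge tf(x_t)-(t-1)f(x_{t-1})+\tfrac{\mu\varepsilon}2\|v_t\|^2.$$
Therefore $tf(x_t)+\frac{\mu\varepsilon}2\sum_{k\le t}\|v_k\|^2\le\sum_{k\le t}h_k$. Together with (4), this proves the first claim.

For $\mu>0$, the running-variance identity gives
$$\sum_{k\le t}\|z_k\|^2=t\|x_t\|^2+\sum_{k=2}^t\frac k{k-1}\|v_k\|^2\le\frac4{\mu\varepsilon}\sum_{k\le t}h_k.$$
Taking expectations, and summing (4) over $t$, proves the second claim. ∎

**Lemma B.2.** *In the strongly convex setting of Theorem 3.1, let $V\ge0$ be convex and differentiable. Suppose that $\langle\nabla V(x_t),v_t\rangle\le-pV(x_t)+Kh_t$ for all $t$, where $p\in[1,2]$ and $K>0$. Then*
$$\mathbb EV(x_t)\le2K(4\kappa/\varepsilon)^{p-1}LD^2\,t^{-p}.$$

*Proof.* Convexity gives $(t-1+p)V(x_t)\le(t-1)V(x_{t-1})+Kh_t$. Let $\Gamma_t=\prod_{k=1}^{t-1}(1+p/k)$. Bernoulli's inequality gives $\Gamma_t\le t^p$. Since $\log\Gamma_t$ is concave in $p$, its values at $p=1$ and $p=2$ give $\Gamma_t\ge t^p/2$. Multiplying the recursion by $\Gamma_t/(t-1+p)$ and summing, we obtain
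$$\Gamma_tV(x_t)\le K\sum_{k\le t}k^{p-1}[h_k]_+.$$
Now take expectations and apply Hölder's inequality to the two sums in Lemma B.1. ∎

**Lemma B.3.** *Let $0<\mu\le L/2$. Let $(y_t,g_t,f_t)$ be a countable family in $\mathbb R^d\times\mathbb R^d\times\mathbb R$ that contains $(0,0,0)$ and satisfies, for all $k$ and $t$,*
$$f_t-f_k-\langle g_k,y_t-y_k\rangle\ge\mu\|y_t-y_k\|^2+\tfrac1L\|g_t-g_k\|^2.$$
*Then some $f\in\mathcal F_{\mu,L}$ has $f(y_t)=f_t$ and $\nabla f(y_t)=g_t$ for all $t$.*

*Proof.* By Taylor et al. (2017, Theorem 4), a finite family has such an interpolant if and only if each left-hand side is at least
$$\frac1{2(1-\mu/L)}\Big(\tfrac1L\|g_t-g_k\|^2+\mu\|y_t-y_k\|^2-\tfrac{2\mu}L\langle g_t-g_k,y_t-y_k\rangle\Big).$$
Adding our hypotheses for $(k,t)$ and $(t,k)$ shows that the inner product here is nonnegative, so this condition holds. Now interpolate an increasing sequence of finite subfamilies that contain $(0,0,0)$ and exhaust the family. By Arzelà–Ascoli, a subsequence of the interpolants and their gradients converges locally uniformly. The limit is the required function. ∎

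### B.2 Proof of Theorem 3.1 (Upper Bound)

The first bound is part of Lemma B.1. For the second, let
$$f^\theta(x)=\min_u\Big\{f(u)+\frac{\|x-u\|^2}{2\theta}\Big\}$$
be the Moreau envelope. We use the standard facts that $f^\theta$ is convex and differentiable, that $(f^\sigma)^\tau=f^{\sigma+\tau}$, and that $\partial_\theta f^\theta=-\|\nabla f^\theta\|^2/2$. Set
$$\sigma=\frac\varepsilon{4L},\qquad\tau_0=\frac{\varepsilon^2}{8L},\qquad r=\Big(\frac{16\kappa}{\beta\varepsilon^2}\Big)^{1/(1+\beta)}\ge4,\qquad\tau_1=r\tau_0,\qquad\delta=\frac\beta{r^\beta-1}.$$
With $\phi=f^\sigma$, define
$$V(x)=a\int_{\tau_0}^{\tau_1}\phi^\tau(x)\,\tau^{-1-\beta}\,d\tau,$$
where $a$ normalizes the weight to have mass one. Then $a\tau_1^{-\beta}=\delta$ and $a\tau_0^{-\beta}=\beta+\delta$. Fix $t$, drop it from the notation, and let $g=\nabla f(y)$.

**Step 1: a smoothed form of (3).** Smoothness gives
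$$\phi(y)\le f(y)-\frac{\|g\|^2}{2(L+1/\sigma)}.$$
Let $\theta=\sigma+\tau_0$. In the definition of $f^\theta(x)$, use strong convexity at $y$ and the inequality $\|u-y\|^2\ge\frac12\|x-y\|^2-\|x-u\|^2$. Minimizing over $u$ gives
$$\phi^{\tau_0}(x)\ge f(y)+\langle g,x-y\rangle+\frac\mu4\|x-y\|^2-\frac{\|g\|^2}{2(1/\theta-\mu)}.$$
Here $1/\theta\ge1/\sigma-2L$, so $1/\theta-\mu\ge1/\sigma-3L\ge\beta(L+1/\sigma)$. Combining the two bounds with (3) yields
$$\phi(y)\le\beta\phi^{\tau_0}(x)+\varepsilon h-\frac{\beta\mu}4\|x-y\|^2.\tag{5}$$

**Step 2: integration over scales.** Let $u$ attain the minimum in $\phi^\tau(x)$. Then $\nabla\phi(u)=\nabla\phi^\tau(x)=(x-u)/\tau$, and convexity of $\phi$ at $u$ gives
$$\langle\nabla\phi^\tau(x),y-x\rangle\le\phi(y)-\phi^\tau(x)+\tau\,\partial_\tau\phi^\tau(x).$$
Integrate against $a\tau^{-1-\beta}$, treating the last term by parts:
$$\varepsilon\langle\nabla V(x),v\rangle\le\phi(y)-\varepsilon V(x)+\delta\phi^{\tau_1}(x)-(\beta+\delta)\phi^{\tau_0}(x).$$
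Insert $\phi^{\tau_1}(x)\le\phi(y)+\|x-y\|^2/(2\tau_1)$, and then insert (5). The resulting coefficient of $\|x-y\|^2$ is nonpositive, because
$$\frac\delta{1+\delta}=\frac\beta{r^\beta-\varepsilon}\le r^{-\beta}=\frac{\beta\mu\tau_1}2.$$
The coefficient of $\phi^{\tau_0}(x)$ is $(1+\delta)\beta-(\beta+\delta)=-\varepsilon\delta$. Since $\phi^{\tau_0}\ge V$, we conclude that
$$\langle\nabla V(x),v\rangle\le-(1+\delta)V(x)+(1+\delta)h.\tag{6}$$

**Step 3: constants.** We have $\delta\le1/\log r\le1$. Also $\delta\ge\beta r^{-\beta}\ge\eta$, because
$$(\beta\varepsilon^2/16)^{\beta/(1+\beta)}\ge\beta^\beta\varepsilon/4\ge\varepsilon/6.$$
By (6), Lemma B.2 applies with $p=1+\eta$ and $K=1+\delta\le2$. Furthermore, $\eta\log\kappa\le1/(6e)$ and $\eta\log(4/\varepsilon)\le(\log4)/6$, so $(4\kappa/\varepsilon)^\eta\le1.4$. Thus $\mathbb EV(x_t)\le5.6\,LD^2t^{-1-\eta}$.

It remains to compare $V$ with $f$. Smoothness and $\|\nabla f(u)\|^2\le2Lf(u)$ give $\sqrt{f(x)}\le\sqrt{f(u)}+\sqrt{L/2}\,\|x-u\|$. By Cauchy–Schwarz, $f^\theta\ge f/(1+L\theta)$ for every $\theta>0$. Hence $\phi^\tau\ge\frac23f$ on $[\tau_0,2\tau_0]$, an interval of weight at least $1-2^{-\beta}\ge\beta/2$. Therefore $V\ge\beta f/3$, which proves the theorem. ∎

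### B.3 Proof of Theorem 3.2 (Lower Bound)

We first construct an idealized trajectory whose base sequence is constant on geometrically growing epochs. We then perturb it into an exact run of the method.

In this subsection, $c$, $C$ and all implied constants are positive and depend only on $\beta$. The parameter $\alpha>0$ is sufficiently small in terms of $\beta$. Set
$$p=1+\alpha,\qquad\Delta=\frac1{\log(1/\alpha)},\qquad G=\alpha^{-1/(2\lambda)},\qquad F_t=t^{-p}.$$
As $\alpha\to0$, both $\alpha$ and $1/G$ are smaller than every fixed power of $\Delta$.

Define
$$n_{-1}=0,\quad n_0=1,\quad n_{j+1}=\lceil(1+\Delta)n_j\rceil,\qquad I_j=\{n_{j-1}+1,\dots,n_j\},\qquad\rho_j=n_j^{-p/2}.$$
For $j\ge0$ we have $1+\Delta\le n_{j+1}/n_j\le2$, and $F_t\asymp\rho_j^2$ on the *epoch* $I_j$. Call an epoch *long* if it has at least two elements. In that case $n_{j-1}>1/\Delta$.

For $j\ge1$ let $A_j=n_{j-1}^{-\alpha}$. The target function values are
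$$\bar f_1=1-\alpha,\qquad\bar f_t=\beta A_j/t\quad(t\in I_j,\ j\ge1).$$
The index $t=\infty$ represents the minimizer, with $F_\infty=\bar f_\infty=0$. We have $\bar f_t\asymp F_t$. Since $(1-s^{-\alpha})/s\le\alpha$ for $s\ge1$, we also have
$$\bar f_t\ge\beta F_t\ge\beta A_j/t-\alpha\rho_{j-1}^2\qquad(j\ge1,\ t>n_{j-1}).\tag{7}$$

#### The idealized trajectory

Given points $Z_j$, define
$$\bar z_t=Z_j\ \ (t\in I_j),\qquad\bar x_t=\frac1t\sum_{k\le t}\bar z_k,\qquad\bar y_t=\varepsilon\bar z_t+\beta\bar x_t,\qquad\bar y_\infty=0.$$
Let $\omega_j=\langle Z_j-Z_{j+1},\bar y_{n_j}-Z_{j+1}\rangle$. Given also a vector $u_j$ for each long epoch, define
$$P_j(v)=\langle u_j,v-Z_j\rangle,\qquad Q_j(v)=\frac{\bar f_{n_j}}{\omega_j}\langle Z_j-Z_{j+1},v-Z_{j+1}\rangle.$$
Under (1), the plane $P_j$ holds the base sequence at $Z_j$, and the plane $Q_j$ sends it to $Z_{j+1}$. Statements about $u_j$ and $P_j$ refer only to long epochs.

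**Lemma B.4.** *One can choose $Z_j,u_j\in\mathbb R^d$, with $d=O(\Delta^{-2})$, so that the following hold for all $j\ge0$.*

*(a) For $t\in I_j$: $\ \|Z_j\|\asymp\|\bar x_t\|\asymp\rho_j$, $\ \|u_j\|\asymp G\rho_j$, and $\omega_j\gtrsim\Delta\rho_j^2$.*

*(b) For $t\in I_j$: $\ P_j(\bar y_t)=\bar f_t+O(\alpha^2\rho_j^2)$ and $Q_j(\bar x_t)-Q_j(Z_j)=O(\Delta^2\rho_j^2)$.*

*(c) For $t\notin I_j$, including $t=\infty$: both $P_j(\bar y_t)$ and $Q_j(\bar y_t)$ are at most $\bar f_t-c\alpha\max\{\rho_j^2,F_t\}$.*

*Proof.* We work in a Hilbert space with orthonormal basis $e',e'',e_0,e_1,\dots$, and reduce the dimension in Step 5.

**Step 1: the points.** Let $\ell_i=n_{i+1}-n_i$, which is nondecreasing, and define $r_i>0$ by
$$r_i^2=\rho_i^2-\rho_{i+1}^2\asymp\ell_in_i^{-p-1}\gtrsim\Delta\rho_i^2.$$
Set
$$Z_j=\Delta\rho_je'+\sum_{i\ge j}r_ie_i.$$
Then $\|Z_j\|^2=(1+\Delta^2)\rho_j^2$ and $\langle e_i,\bar x_t\rangle=r_i\min\{1,n_i/t\}$. For $t\in I_j$, this gives
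$$\rho_j\le\|\bar x_t\|\lesssim\frac1t\sum_{k\le t}k^{-p/2}\lesssim\rho_j.$$
In the same way, $\langle e',\bar x_t\rangle$ and $\langle e',\bar y_t\rangle$ are $O(\Delta\sqrt{F_t})$.

**Step 2: the planes $Q_j$.** We have
$$Z_j-Z_{j+1}=r_je_j+\frac{\Delta r_j^2}{\rho_j+\rho_{j+1}}e'.$$
Put $\theta_j=\Delta^2\rho_{j+1}/(\rho_j+\rho_{j+1})\asymp\Delta^2$. Then
$$\langle Z_j-Z_{j+1},\bar y_t-Z_{j+1}\rangle=r_j^2\Big(\pi_t-\theta_j+O\big(\Delta^2\sqrt{F_t}/\rho_j\big)\Big),\tag{8}$$
where $\pi_t=1$ for $t\le n_j$ and $\pi_t=\beta n_j/t$ for $t>n_j$. In particular, $\omega_j=r_j^2(1+O(\Delta^2))$, as required in (a). For $t\in I_j$, the vector $\bar x_t-Z_j$ has no $e_j$ component, and its $e'$ component is $O(\Delta\rho_j)$. This gives (b) for $Q_j$. We check (c) in three cases.

*Case $j\ge1$, $t\le n_{j-1}$.* By (8), $Q_j(\bar y_t)\le\bar f_{n_j}+O(\Delta^2F_t)$. Since $\bar f_{n_j}\le\bar f_t/(1+\Delta)$, we get $\bar f_t-Q_j(\bar y_t)\gtrsim\Delta F_t$.

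*Case $j\ge1$, $t>n_j$.* Let $\xi=\sqrt{n_j/t}$. Then $A_j/t\ge\rho_j^2\xi^2$ and $\sqrt{F_t}\le\rho_j\xi$. The term $\pi_t$ contributes $(\beta+O(\Delta^2))\beta A_j/t$ to $Q_j(\bar y_t)$. By (7), (8) and $\beta<1$,
$$\bar f_t-Q_j(\bar y_t)\ge\rho_j^2\big(c\xi^2-C\Delta^2\xi+c\Delta^2-C\alpha\big)\gtrsim\Delta^2\rho_j^2,$$
because $c\xi^2-C\Delta^2\xi\ge-O(\Delta^4)$.

*Case $j=0$.* Here $n_1=2$, $Q_0(Z_0)=1-\alpha$ and $Q_0(Z_1)=0$. Also $Q_0\le-c\Delta^2$ at the origin and at every $Z_i$ with $i\ge2$. Hence $Q_0(\bar y_2)=(1-\alpha)\bar f_2$. For $t\ge3$ we have $Q_0(\bar y_t)\le\beta/t-c\Delta^2$, while $\bar f_t\ge\beta/t-\alpha$ by (7).

**Step 3: the planes $P_j$.** Fix a long epoch $j$, and write $n=n_{j-1}$ and $A=A_j$. Set
$$b=1+\lambda,\qquad\nu=\frac\lambda{1+b\Delta},\qquad W(t)=\frac{\varepsilon\alpha}2\Big(\frac{n+b}{t+b}\Big)^\nu,\qquad K=(1+\alpha\beta)e^{\varepsilon\alpha/2}.$$
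Let $\Phi$ be the piecewise linear function on $[0,n]$ with nodes $\Phi(0)=0$ and $\Phi(n_i)=e^{-W(n_i)}$ for $0\le i<j$. Define the continuous function
$$S(t)=\begin{cases}A\,(K\Phi(t)-\alpha\beta t/n),&0\le t\le n,\\ A,&n\le t\le n_j,\\ A-\rho_j^2(t-n_j),&t\ge n_j.\end{cases}$$
Let $\psi_i$ be its slope on $[n_{i-1},n_i]$, and set
$$u_j=G\rho_je''+\sum_{i=0}^j\frac{\psi_i-\psi_{i+1}}{r_i}\,e_i.$$
Telescoping gives $P_j(Z_i)=\psi_i$ for all $i$, and $P_j(0)=-\rho_j^2$. Therefore
$$P_j(\bar y_t)=\beta S(t)/t+\varepsilon\psi_i\qquad(t\in I_i).$$

For $t\in I_j$ this equals $\bar f_t$, which gives (b). For $t>n_j$ it is at most $\beta A/t-\varepsilon\rho_j^2$, so (7) gives (c). For $t=1$ it equals $S(1)\le AK\le(e\Delta)^\alpha\le1-2\alpha$, which also gives (c).

It remains to consider $t\in I_i$ with $1\le i<j$. Write $W_i=W(n_i)$ and $\ell=\ell_{i-1}\le\Delta n_{i-1}+1$. By the choice of $\nu$,
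$$\log\frac{W_{i-1}}{W_i}\le\frac{\nu\ell}{n_{i-1}+b}\le\frac{\lambda\ell}{n_{i-1}+b\ell}\le\log\Big(1+\frac{\lambda\ell}{n_i}\Big).$$
The slope $\Phi'$ on this epoch therefore satisfies
$$0\le\Phi'\le e^{-W_i}(W_{i-1}-W_i)/\ell\le\lambda W_ie^{-W_i}/n_i.$$
Hence $\Phi(t)+t\Phi'/\lambda\le(1+W_i)e^{-W_i}\le1$, and
$$P_j(\bar y_t)=\frac{\beta A}t\Big(K\big(\Phi(t)+t\Phi'/\lambda\big)-\frac{\alpha t}n\Big)\le\frac{\beta A}t\Big(K-\frac{\alpha t}n\Big).$$
Since $K=1+\alpha-\varepsilon\alpha/2+O(\alpha^2)$,
$$K-\alpha t/n\le(1-\varepsilon\alpha/4)\big(1+\alpha(1-t/n)\big)\le(1-\varepsilon\alpha/4)(n/t)^\alpha.$$
Thus $P_j(\bar y_t)\le(1-\varepsilon\alpha/4)\beta F_t$, which completes (c).

**Step 4: the size of $u_j$.** Let $\tau=n/G^2$. Because $\alpha^\Delta=1/e$, we have $\alpha^{1/\nu}\asymp\alpha^{1/\lambda}$, and so $W(t)^{1/\nu}\asymp\tau/t$ for $t\ge1$. The function $\varphi=e^{-W}$ therefore satisfies
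$$\varphi+t|\varphi'|+t^2|\varphi''|\lesssim(1+W)^2e^{-W}\lesssim\min\{1,t/\tau\}.$$
For $0\le i\le j-2$, it follows that
$$|\psi_i-\psi_{i+1}|\lesssim A\ell_in_i^{-2}\min\{1,n_i/\tau\}.$$
For $i\ge1$ this is the mean value theorem. For $i=0$ it follows from $\psi_0-\psi_1=AK(2\varphi(1)-\varphi(2))$. Dividing by $r_i$ gives
$$\langle e_i,u_j\rangle^2\lesssim A^2\ell_in_i^{\alpha-2}\min\{1,n_i/\tau\}^2.\tag{9}$$
The sum of these terms is at most a constant times
$$A^2\int_0^\infty t^{\alpha-2}\min\{1,t/\tau\}^2\,dt\lesssim A^2\tau^{\alpha-1}\lesssim G^2\rho_j^2.$$
For $i\in\{j-1,j\}$, the slopes involved are $O(\rho_j^2)$, so $\langle e_i,u_j\rangle^2\lesssim\rho_j^2/\Delta$. Together with the $e''$ component, this proves $\|u_j\|\asymp G\rho_j$.

**Step 5: reusing coordinates.** Let $q=(1+\Delta)^{-1/4}$. Call a vector $v$ *localized at $j$* if $|\langle e_i,v\rangle|\lesssim G^2\rho_jq^{|i-j|}$ for all $i$. By Step 1 and $p\le3/2$, the vectors $Z_j$, $Z_{j+1}$, $\bar x_t$ and $\bar y_t$ with $t\in I_j$ are localized at $j$. So is $u_j$, since the right side of (9) is at most $G^4n^{-p}(n_i/n)^p$.

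Let $\Pi$ be the linear map on absolutely summable vectors that fixes $e'$ and $e''$ and sends $e_i$ to $e_{i\bmod m}$. Suppose $v$ is localized at $j$ and $w$ at $k$, and put $R=\max\{\rho_j^2,\rho_k^2\}$. Since $\rho_j\rho_k\le Rq^{|j-k|}$,
$$|\langle\Pi v,\Pi w\rangle-\langle v,w\rangle|\lesssim G^4R\sum_{|i-i'|\ge m}q^{|i-j|+|j-k|+|k-i'|}\lesssim G^4R\,\Delta^{-2}q^{m/2}.$$
For $m=\lceil C\Delta^{-2}\rceil$ with $C$ large enough, this is at most $\alpha^2R$.

Now replace $Z_j$ and $u_j$ by their images under $\Pi$, which lie in $\mathbb R^{m+2}$. The squared norms in (a) and the values of $P_j$ change by $O(\alpha^2R)$. The quantity $\omega_j$ changes by a factor $1+O(\alpha^2/\Delta)$. The values of $Q_j$ change by such a factor and by an additive $O(\alpha^2R/\Delta)$. Since $\alpha^2/\Delta=o(\alpha)$, properties (a)–(c) persist. ∎

#### The exact trajectory

The idealized trajectory has two defects. It has no curvature within an epoch, and its gradient jumps from $u_j$ to $\nabla Q_j$ between two very close points. We repair both by letting $z_t$ move slightly during each long epoch. A uniform drift supplies the curvature, and a geometrically growing drift separates the last query point from the others.

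Let $\delta=c_0\alpha$, where the small constant $c_0$ is chosen in Case 1 below. The implied constants do not depend on $c_0$, provided that $\alpha\le c_0\le1$.

**The iterates.** In an epoch with one element, set $z_t=Z_j$. In a long epoch, write $N=n_j$, $\rho=\rho_j$ and $u=u_j$, and for $t\in I_j$ set
$$w_t=\delta\rho^2\Big(\frac1N+2^{t-N}\Big),\qquad\sigma_t=\sum_{k\in I_j,\,k\le t}w_k\le3\delta\rho^2,\qquad z_t=Z_j-(\sigma_t-w_t)\frac u{\|u\|^2}.$$
Each epoch thus starts exactly at $Z_j$. Let $x_t=\frac1t\sum_{k\le t}z_k$, $y_t=\varepsilon z_t+\beta x_t$, and $y_\infty=0$. By (a) and averaging,
$$\|z_t-\bar z_t\|+\|x_t-\bar x_t\|+\|y_t-\bar y_t\|\lesssim\delta\sqrt{F_t}/G.\tag{10}$$

**A convex profile for each long epoch.** For $t\in I_j$ let $a_t=P_j(y_t)$. By (b) and (10), $a_t=\bar f_t+O(\delta\rho^2)$. For $t<N$,
$$y_t-y_{t+1}=\varepsilon w_t\frac u{\|u\|^2}+\frac\beta{t+1}(x_t-z_{t+1}).\tag{11}$$
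Here $\|x_t-z_{t+1}\|\lesssim\rho$ and $\langle u,x_t-z_{t+1}\rangle=P_j(\bar y_t)/\beta+O(\delta\rho^2)\asymp\rho^2$. Consequently,
$$\varepsilon w_t\le a_t-a_{t+1}\asymp w_t+\rho^2/N,\qquad\|y_t-y_{t+1}\|\lesssim(a_t-a_{t+1})/\rho.\tag{12}$$

Define lines $\Lambda_t(a)=s_t(a+\sigma_t)$ for $t\in I_j$ as follows. The first slope is $1$, and $\Lambda_{t+1}$ meets $\Lambda_t$ at the midpoint $\hat a_t=(a_t+a_{t+1})/2$. Explicitly,
$$s_t-s_{t+1}=\frac{s_tw_{t+1}}{\hat a_t+\sigma_{t+1}}.$$
Hence $s_t=1-O(\delta)$ and $s_t-s_{t+1}\asymp w_{t+1}/\rho^2$.

Two lines that meet above the midpoint of an interval are the tangents of a quadratic at the two endpoints. There is therefore a $C^1$ piecewise quadratic function $\chi$ whose tangent at $a_t$ is $\Lambda_t$, for every $t\in I_j$. On $(a_{t+1},a_t)$, (12) gives $\rho^2\chi''\asymp w_{t+1}/(w_t+\rho^2/N)$. Since $\delta\rho^2/N\le w_t\le w_{t+1}\le2w_t$,
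$$\delta\lesssim\rho^2\chi''\lesssim1.\tag{13}$$

**The tangent planes.** For $t<N$ in a long epoch, let $T_t=\Lambda_t\circ P_j$. At the last time $N=n_j$ of any epoch, let
$$T_N(v)=f_N\frac{\langle z_N-Z_{j+1},v-Z_{j+1}\rangle}{\langle z_N-Z_{j+1},y_N-Z_{j+1}\rangle},\qquad f_N=\begin{cases}\chi(a_N)+\varepsilon\delta\rho_j^2/8,&I_j\text{ long},\\ \bar f_N,&\text{otherwise}.\end{cases}$$
Let $T_\infty=0$. For every $t$, put $f_t=T_t(y_t)$ and $g_t=\nabla T_t$.

By (a) and (10), the denominator of $T_N$ equals $\omega_j+O(\delta\rho_j^2/G)=\omega_j(1+O(\delta))$. It follows that
$$g_N=(1+O(\delta))\nabla Q_j+O(\delta\rho_j),\qquad\|g_N\|\lesssim\rho_j/\Delta.\tag{14}$$
For all $t$, we therefore have
$$f_t=\bar f_t+O(\delta F_t),\qquad\|y_t\|^2\lesssim F_t,\qquad\|g_t\|^2\lesssim G^2F_t.\tag{15}$$

For every finite $t$, $T_t(z_{t+1})=0$ and $z_t-z_{t+1}$ is a positive multiple of $g_t$. Thus $z_{t+1}$ is the projection of $z_t$ onto $\{T_t\le0\}$. By (1), the method follows exactly this trajectory on any convex function that interpolates the data $(y_t,g_t,f_t)$.

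#### Interpolation

We claim that for all $k\ne t$,
$$B:=f_t-T_k(y_t)\gtrsim\delta\|y_t-y_k\|^2+\frac\delta{G^2}\|g_t-g_k\|^2.\tag{16}$$
Let $R=\max\{F_k,F_t\}$. By (15), a bound $B\gtrsim\delta R$ is sufficient.

*Case 1: $k$ and $t$ lie in different epochs,* where $\infty$ counts as its own epoch. If $k=\infty$, then $B=f_t\gtrsim R$. Otherwise let $k\in I_j$, and let $U=P_j$ if $k<n_j$ and $U=Q_j$ if $k=n_j$. By (a), (10) and (14),
$$T_k(y_t)=(1+O(\delta))\big(U(\bar y_t)+O(\delta R)\big).$$
Property (c) and $0\le\bar f_t\lesssim R$ now give $B\ge(c\alpha-C\delta)R$. We fix $c_0$ small enough that this is at least $\delta R$.

*Case 2: $k$ and $t$ lie in the same long epoch, and both are less than $N$.* Here
$$B=\chi(a_t)-\chi(a_k)-\chi'(a_k)(a_t-a_k).$$
The lower bound in (13), together with (12), gives
$$B\gtrsim\delta(a_t-a_k)^2/\rho^2\gtrsim\delta\|y_t-y_k\|^2.$$
The upper bound in (13) gives
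$$B\ge\frac{(s_t-s_k)^2}{2\sup\chi''}\gtrsim\rho^2(s_t-s_k)^2\asymp\frac{\|g_t-g_k\|^2}{G^2}.$$
Averaging the two bounds proves (16).

*Case 3: the two indices lie in the same long epoch, and one of them is $N$.* Let $i<N$ be the other index. Convexity of $\chi$ gives
$$f_N-T_i(y_N)\ge\varepsilon\delta\rho^2/8.$$
For the reverse direction, (b), (10) and (14) give $\langle g_N,x_l-z_{l+1}\rangle=O(\Delta^2\rho^2)$ for $i\le l<N$. By (11) and (12),
$$\langle g_N,y_l-y_{l+1}\rangle=O\Big(\frac{w_l}{G\Delta}+\frac{\Delta^2\rho^2}N\Big)\le\frac{a_l-a_{l+1}}4.$$
Also $\chi'\ge3/4$ and $a_i-a_N\ge\varepsilon w_{N-1}\ge\varepsilon\delta\rho^2/2$. Therefore
$$f_i-T_N(y_i)=\chi(a_i)-\chi(a_N)-\frac{\varepsilon\delta\rho^2}8-\langle g_N,y_i-y_N\rangle\ge\frac{a_i-a_N}4\gtrsim\delta\rho^2.$$
This completes the proof of (16).

#### Conclusion of the proof

By (16) and Lemma B.3, the data are interpolated by some $f\in\mathcal F_{\mu_0,L_0}$, where $\mu_0=c\alpha$ and $L_0=G^2/(c\alpha)$. Its minimizer is $0$, its optimal value is $0$, and
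$$L_0/\mu_0=c^{-2}\alpha^{-2-1/\lambda}=c^{-2}\alpha^{-(1+\beta)/\beta}.$$
By (a) and (10), $D\asymp1$ and $\|x_t\|^2\gtrsim t^{-1-\alpha}$. Strong convexity gives
$$f(x_t)\gtrsim\mu_0D^2t^{-1-\alpha}\qquad\text{for all }t\ge1.$$

If $\kappa$ exceeds a threshold $\kappa_0(\beta)$, choose $\alpha=(c^2\kappa)^{-\beta/(1+\beta)}$ and multiply $f$ by $\mu/\mu_0$. The iterates are unchanged, and the dimension is $O(\Delta^{-2})=O(\log^2\kappa)$. If $\kappa\le\kappa_0$, use the parabola and (2), taking $C_\beta\ge\kappa_0^{\beta/(1+\beta)}$. ∎

### B.4 Proof of Theorem 3.3 (Locally Quadratic Objectives)

By Lemma B.1, $\|x_t\|^2=O(1/t)$. The sequence $\|z_t\|^2$ is nonincreasing and summable, so it is also $O(1/t)$.

**Upper bound.** Strong convexity gives $H\succeq\mu I$. Let $V(x)=\frac12\|x\|_H^2$ and $p=2/(1+\beta)$. For $y=x+\varepsilon v$, direct expansion shows that
$$\tfrac12\|y\|_H^2+\beta\langle y,v\rangle_H=\beta\big(pV(x)+\langle\nabla V(x),v\rangle\big)+\frac{1-\beta^2}2\Big\|v+\frac x{1+\beta}\Big\|_H^2.$$
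At $(x_t,v_t)$, the left side differs from $h_t$ by
$$O(t^{-1/2})\Big(\|x_t\|^2+\Big\|v_t+\frac{x_t}{1+\beta}\Big\|^2\Big).$$
For $t$ beyond some $t_0\ge2$, the square in the identity absorbs the second error term, and
$$\langle\nabla V(x_t),v_t\rangle\le-p_tV(x_t)+h_t/\beta,\qquad p_t=p-Ct^{-1/2}>0.$$
Repeat the argument of Lemma B.2 with $\Gamma_t=\prod_{k=t_0}^t\big(1+\frac{p_k}{k-1}\big)\asymp t^p$. It gives
$$\Gamma_tV(x_t)\le V(x_{t_0-1})+O\Big(\sum_kk^{p-1}[h_k]_+\Big).$$
The sum is finite by Lemma B.1. Since $f\le\kappa V$, the upper bound follows.

**Lower bound for $d=1$.** By symmetry, assume $x_1>0$. For $y>0$, let $N(y)=y-f(y)/f'(y)$ be the root of the tangent at $y$. Strict convexity makes $N$ positive and nondecreasing. By (1), $z_{t+1}=\min\{z_t,N(y_t)\}$. The induction of Section 2.2 now gives
$$z_t\ge N(y_t)\ge\big(\tfrac12-O(t^{-1/2})\big)y_t.$$
Thus $v_t\ge-\big(\frac1{1+\beta}+O(t^{-1/2})\big)x_t$. The product in (2) changes only by a bounded factor, so $x_t=\Omega(t^{-1/(1+\beta)})$. Strong convexity completes the proof. ∎

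### B.5 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Both rules satisfy $\|y_t-\varepsilon\gamma_t\nabla f(y_t)\|\le q\|y_t\|$ for some $q<1$. For a constant step, this is the usual contraction of gradient descent. For the uncorrected Polyak step, the squared norm decreases by at least $\varepsilon\gamma_tf(y_t)\ge\varepsilon\|y_t\|^2/(4\kappa)$.

With $c_t=1/(1+\varepsilon t)$, the updates can be written as
$$x_{t+1}=x_t+c_t(y_{t+1}-x_t),\qquad y_{t+1}=y_t-\varepsilon\gamma_t\nabla f(y_t)+\beta c_t(y_{t+1}-x_t).$$
Fix $q'\in(q,1)$. For large $t$, the second identity gives $\|y_{t+1}\|\le q'\|y_t\|+2c_t\|x_t\|$. Choose $K$ with $(1+K)q'<K$, and let $U_t=\|x_t\|+Kc_t\|y_t\|$. For large $t$,
$$U_{t+1}\le(1-c_t)\|x_t\|+(1+K)c_t\|y_{t+1}\|\le\big(1-c_t+O(t^{-2})\big)U_t.$$
Hence $\|x_t\|=O(t^{-1/\varepsilon})$, and smoothness gives the claim. ∎

*Proof of Proposition 4.2.* The safeguarded step is no longer than the oracle step. By induction, $z_t$ is positive and nonincreasing, $y_t\ge z_t$, and $z_{t+1}\ge z_t/2$. The numerator is $[y_t(z_t-y_t/2)]_+\le z_t^2/2$, and it vanishes unless $y_t<2z_t$. Thus $z_t-z_{t+1}\le z_t^3/M$, which gives
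$$z_{t+1}^{-2}-z_t^{-2}\le8/M.$$
Summing over $t$ and using $x_t\ge z_t$ proves the claim. ∎
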